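# Word Length versus Wave Steps in Decentralized Spectral Clustering of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, a node of an $N$-node graph can recover its entry of the second Laplacian eigenvector by applying dynamic mode decomposition (DMD) to $4N$ local snapshots of a wave. We determine how this count changes when the updates are accurate to $b$ bits. For unweighted graphs with at most $M$ edges and with $\lambda_3\ge2\lambda_2$, and for $C\log N\le b\le N$, the worst-case number of steps needed for spectral bisection is
$$\Theta\big(\min\{\sqrt{NM},\;N^{3/2}/\sqrt b\}\big).$$
The upper bound uses local convex programs and covers every node whose eigenvector entry is not exponentially small in $b$. The lower bound assumes independent uniform rounding errors and the same local decision rule at all nodes. It holds for every non-overflowing linear iteration whose coefficients are fixed in advance and common to the nodes, even if they are designed for the given graph. In this model, a linear number of snapshots requires words of $\Omega(N)$ bits.

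## I. Introduction

Agents in a large network often need to form groups although none of them can see the whole network. Spectral clustering defines such groups through the signs of Laplacian eigenvectors [1]. Kempe and McSherry computed these eigenvectors by local exchanges in a time governed by the mixing time [2]. Sahai, Speranzon and Banaszuk accelerated the computation by letting each node take a fast Fourier transform (FFT) of a wave that travels through the graph [3]. Their analysis allows a fixed number of periods of the slowest oscillation. On an unweighted graph, one period can last on the order of $N^{3/2}$ steps.

Zhu, Klus and Sahai replaced the FFT by a local DMD and showed that $4N$ snapshots suffice, however long the period is [4]. The method is developed further in [5], [6]. This guarantee assumes exact arithmetic, and the lower bounds known to us do not determine how much of it survives rounding.

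- Results on super-resolution [7], [8] allow arbitrary frequencies and amplitudes. Here the frequencies come from a graph, the amplitudes are random, and only one sign is wanted.
- Building on Greenbaum [9], Musco, Musco and Sidford [10] proved a degree bound $\Omega(\kappa^{1/5})$, with $\kappa$ the condition number, for polynomials that approximate $1/x$ near the eigenvalues of certain matrices. Their result concerns neither graphs nor local decisions.
- The diameter bound for distributed eigenvalue estimation [11] never exceeds $N$.

In this work, we find the trade-off between precision and steps, up to constant factors, for unweighted graphs with $\lambda_3\ge2\lambda_2$. Proposition 1 gives a local rule that uses $O(N^{3/2}/\sqrt b)$ snapshots at every node with a non-negligible eigenvector entry. Proposition 2 gives graphs on which a small constant fraction of this number leaves the nodes with almost no advantage over guessing, if rounding errors are modeled as independent uniform noise. No replacement of DMD by another local rule changes this. Neither does replacing the wave equation by another linear iteration in the class defined below.

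Section II describes the model and proves the upper bound. Section III constructs the graphs for the lower bound. Section IV compares the results with the DMD and FFT guarantees, and Section V concludes.

## II. Decentralized approach in finite precision

### A. Spectral clustering

Let $\mathcal G$ be a connected, simple, unweighted graph with $n$ nodes, $3\le n\le N$, and at most $M$ edges, where $N\le M\le N^2$. Let $\mathbf W$ be its adjacency matrix, $\mathbf D=\operatorname{diag}(d_i)$ its degree matrix, and $\mathbf L=\mathbf I-\mathbf D^{-1}\mathbf W$.

The matrix $\mathbf L$ is self-adjoint for $\langle f,g\rangle=\sum_i d_if_i\bar g_i$, whose norm we denote by $\|\cdot\|_D$. Its quadratic form is the energy $\mathcal E(f)=\sum_{\{i,j\}\text{ edge}}|f_i-f_j|^2$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$, with real orthonormal eigenvectors $\mathbf v^{(j)}$. The signs of $\mathbf v=\mathbf v^{(2)}$ define the two clusters.

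Since $\|f\|_\infty\le\|f\|_D\le N\|f\|_\infty$, every function $\varphi$ on the spectrum satisfies
$$\|\varphi(\mathbf L)f\|_\infty\le N\max_j|\varphi(\lambda_j)|\,\|f\|_\infty.\tag{1}$$

**Lemma 1.** *For $1\le j<n$,*
$$\lambda_{j+1}\ge\max\Big\{\frac{j^3}{(20N)^3},\ \frac{j^2}{8NM}\Big\}.$$

*Proof.* Lyons and Oveis Gharan [12, Theorem 1.1] prove that the $(j+1)$-st eigenvalue of $\mathbf L/2$ exceeds $j^3/(20n)^3$ for every connected unweighted graph. This gives the first bound.

For the second, give node $i$ the weight $1/N+d_i/(2M)$, so that the total weight is at most 2. In a rooted spanning tree, repeatedly mark a lowest node whose remaining subtree weighs more than $2/j$, and remove that subtree. Finally mark the root. At most $j$ nodes are marked.

Each component of the tree minus the marked nodes has at most $2N/j$ nodes and total degree at most $4M/j$. Suppose that $f$ vanishes at the marked nodes. Cauchy–Schwarz along the path from each node to its nearest marked ancestor gives $\|f\|_D^2\le(8NM/j^2)\mathcal E(f)$. The min–max principle completes the proof. ∎

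### B. Wave equation based clustering with $b$ bits

Fix an integer $b$ with $\log_2N\le b\le N$, and put
$$\eta=2^{-b},\qquad T_*=\min\{\sqrt{NM},\,N^{3/2}/\sqrt b\}.$$
Thus $N\le T_*\le N^{3/2}$. As in [3], [4], the nodes draw independent values $\xi_i$ uniformly from $[0,1]$. A *linear scheme* of length $T$ computes
$$\mathbf u(t)=\alpha_t\boldsymbol\xi+\sum_{s<t}\Gamma_{ts}\mathbf x(s),\qquad \mathbf x(t)=\mathbf L\mathbf u(t)+\mathbf e(t),\qquad 0\le t<T.\tag{2}$$
The real coefficients $\alpha_t,\Gamma_{ts}$ are fixed in advance, and the rounding errors satisfy $\|\mathbf e(t)\|_\infty\le\eta$. Each step requires one exchange between neighbors.

The choice $\alpha_t=1$, $\Gamma_{ts}=-c^2(t-s)$, with $0<c<\sqrt2$, gives the wave equation
$$\mathbf u(t+1)=2\mathbf u(t)-\mathbf u(t-1)-c^2\big(\mathbf L\mathbf u(t)+\mathbf e(t)\big),\qquad \mathbf u(-1)=\mathbf u(0)=\boldsymbol\xi.\tag{3}$$
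The heat equation, damped waves and Chebyshev iterations are also of the form (2).

In the rest of this section we use (3) with $c=1$ and arbitrary errors. We assume $b\ge C_0\log_2N$ for a sufficiently large absolute constant $C_0$. Computations that a node performs after the iteration are treated as exact.

Write $\mathsf T_j,\mathsf U_j$ for the Chebyshev polynomials, and put $\|F\|=\max_{[0,4]}|F|$ for a polynomial $F$. Define
$$\psi_{-1}=\psi_0=1,\qquad \psi_{t+1}=(2-\lambda)\psi_t-\psi_{t-1}.$$
With $\lambda=2-2\cos\omega$ we have $\psi_t=\cos((t+\frac12)\omega)/\cos\frac\omega2$. Hence $\|\psi_t\|\le2t+1$. Orthogonality of these cosines on $[0,\pi]$ shows that the coefficients of $F=\sum_{t<T}f_t\psi_t$ satisfy $|f_t|\le2\|F\|$. Node $l$ can compute
$$[F]_l=\sum_{t<T}f_t\,\mathbf u_l(t).$$

**Lemma 2.** *Let $a_j=\langle\boldsymbol\xi,\mathbf v^{(j)}\rangle\mathbf v^{(j)}_l$. Then $\sum_j|a_j|\le N$, and for $\deg F<T$,*
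$$\Big|[F]_l-\sum_ja_jF(\lambda_j)\Big|\le2NT^3\eta\|F\|.$$

*Proof.* The first claim follows from Cauchy–Schwarz and $\sum_j(\mathbf v_l^{(j)})^2=1/d_l$. The solution of (3) is
$$\mathbf u(t)=\psi_t(\mathbf L)\boldsymbol\xi-\sum_{s<t}\mathsf U_{t-1-s}(\mathbf I-\mathbf L/2)\,\mathbf e(s).$$
By (1), the entries of the last sum are at most $NT^2\eta$ in absolute value. Multiply by $f_t$ and sum over $t$. ∎

### C. Filtering one-dimensional data

By Lemma 1, only a few modes can be very slow. We cancel about $b/64$ of them individually and suppress the others with a low-pass filter. This division of the spectrum is familiar from the analysis of conjugate gradients [13]. Put $B=2^{b/8}$.

**Lemma 3.** *There is an integer $h=O(T_*)$, depending only on $N,M,b$, with the following property. For every $s\in(0,2]$ there is a real polynomial $P$ of degree at most $h$ such that*
$$P\ge1\text{ on }[0,s],\qquad\|P\|\le B,\qquad|P(\lambda_j)|\le B\eta\ \text{ whenever }\lambda_j\ge\tfrac54s.$$

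*Proof.* Let $r=\lfloor b/64\rfloor$ and $\Lambda=\max\{r^3/(20N)^3,\ r^2/(8NM)\}$. Then $b/\sqrt\Lambda=O(T_*)$. Lemma 1 gives
$$\lambda_{j+1}\ge\Lambda\min\{1,(j/r)^3\}.\tag{4}$$
Put $a=\max\{\Lambda,\frac54s\}$, $d=\lceil11/\sqrt a\rceil$, $y=1-\frac12(\lambda-\frac45a)$, and define the polynomial
$$K(\lambda)=\frac{1-\mathsf T_d(y)}{d^2(1-y)}.$$
On $[\frac45a,4]$ we have $0\le K\le1$. On $[a,4]$ we have $1-y\ge\lambda/10$, so $K\le20/(d^2\lambda)\le a/(6\lambda)$. On $[0,\frac45a]$, write $y=\cosh\phi$ with $0\le\phi\le\sqrt a$. There
$$1\le K=\Big(\frac{\sinh(d\phi/2)}{d\sinh(\phi/2)}\Big)^2\le e^{(d-1)\phi}\le\kappa:=\lceil e^{11}\rceil.$$

Let $S(\lambda)$ be the probability of at least $b$ successes in $\kappa b$ independent trials with success probability $K(\lambda)/\kappa$. This is a polynomial of degree at most $\kappa b(d-1)$, with values in $[0,1]$ on $[0,4]$. An integer mean of a binomial distribution is also a median [14], so $S\ge\frac12$ on $[0,\frac45a]$. A union bound gives
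$$S\le\binom{\kappa b}{b}(K/\kappa)^b\le(eK)^b\le\eta\,(a/\lambda)^b\qquad\text{on }[a,4].$$

Now take
$$P(\lambda)=2S(\lambda)\prod_{j:\ \frac54s\le\lambda_j<a}5\,(1-\lambda/\lambda_j).$$
Every factor of the product is at least 1 on $[0,s]$, so $P\ge1$ there. If the product is nonempty, then $a=\Lambda$ and its indices lie in $\{2,\dots,r\}$. By (4), its absolute value for $\lambda\ge0$ is at most
$$5^r(r^r/r!)^3\max\{1,\lambda/a\}^r\le2^{7r}\max\{1,\lambda/a\}^r.$$
Hence $|P|\le B$ on $[0,a]$ and $|P|\le B\eta$ on $[a,4]$. Also, $P$ vanishes at the eigenvalues in $[\frac54s,a)$. Its degree is at most $r+11\kappa b/\sqrt\Lambda=O(T_*)$. ∎

These filters depend on the spectrum, which the nodes do not know. Each node therefore searches for a filter by convex programming, as is done in adaptive signal recovery [15]. Set
$$T=2h+2,\qquad\delta=10NT^4B\eta.$$

**Algorithm 1: Test$(s,\sigma)$ at node $l$, for $\sigma=\pm1$.** Accept if there are a real polynomial $F$ of degree at most $h$ and a finite nonnegative measure $\nu$ on $[0,\frac54s]$ such that
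$$F\ge1\text{ on }[0,s],\qquad\|F\|\le B,\qquad\Big|[\lambda F\psi_t]_l-\sigma\!\int\!\psi_t\,d\nu\Big|\le\delta\quad(0\le t\le h).$$
This is a convex feasibility problem in the $h+1$ coefficients of $F$ and the first $h+1$ moments of $\nu$.

**Algorithm 2: Clustering at node $l$.**

1. Run (3) and store $\mathbf u_l(0),\dots,\mathbf u_l(T-1)$.
2. For the values $s=(5/4)^i/(8N^3)\le2$, $i=0,1,\dots$, run Test$(s,+1)$ and Test$(s,-1)$.
3. At the first $s$ for which exactly one sign is accepted, output that sign. If there is no such $s$, output $+1$.

**Proposition 1.** *Suppose that $C_0\log_2N\le b\le N$ and $\lambda_3\ge2\lambda_2$. Algorithm 2 uses $O(T_*)$ snapshots. With probability at least $1-2^{1-b/8}$ over $\boldsymbol\xi$, and for all errors bounded by $\eta$, every node $l$ with $|\mathbf v_l|\ge2^{-b/8}\|\mathbf v\|_\infty$ outputs the sign of $\langle\boldsymbol\xi,\mathbf v\rangle\mathbf v_l$.*

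*Proof.* Condition on all $\xi_i$ except one at which $|\mathbf v_i|$ is largest. This shows that $|\langle\boldsymbol\xi,\mathbf v\rangle|>2^{-b/8}\|\mathbf v\|_\infty$ with the stated probability. Since $\|\mathbf v\|_\infty\ge1/N$, the nodes in question then have $|a_2|>2^{-b/4}N^{-2}\ge2^{-b/2}$.

Let $\sigma=\operatorname{sign}a_2$, and let $s_*$ be the first grid value that is at least $\lambda_2$. As $1/(8N^3)\le\lambda_2\le1$, this value exists and $s_*\le\frac54\lambda_2$. It suffices to show that $\sigma$ is accepted at every grid value $s\le s_*$ and that $-\sigma$ is rejected at $s_*$.

Let $s\le s_*$. If $\lambda_2\ge\frac54s$, take $F$ from Lemma 3 with parameter $s$, and take $\nu=0$. Otherwise use the parameter $\max\{s,\lambda_2\}$, and let $\nu$ be a point mass of size $|a_2|\lambda_2F(\lambda_2)$ at $\lambda_2$. In both cases, $|F|\le B\eta$ at every nonzero eigenvalue not represented by $\nu$. By Lemma 2, the residuals are at most $2NTB\eta+8NT^4B\eta\le\delta$. Thus $\sigma$ is accepted.

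Suppose that $F,\nu$ satisfy Test$(s_*,-\sigma)$. Take $P=\sum_{t\le h}p_t\psi_t$ from Lemma 3 with parameter $\frac54s_*$. Since $\sum|p_t|\le TB$, combining the constraints gives
$$\sigma[\lambda FP]_l\le-\int P\,d\nu+TB\delta\le10NT^5B^2\eta.$$
Because $(5/4)^3<2$, we have $|P(\lambda_j)|\le B\eta$ for all $j\ge3$. Moreover, $F(\lambda_2)P(\lambda_2)\ge1$. Lemma 2 therefore gives
$$\sigma[\lambda FP]_l\ge|a_2|\lambda_2-2NB^2\eta-8NT^3B^2\eta.$$
It follows that $|a_2|\le160N^4T^52^{-3b/4}$. Since $T=O(N^{3/2})$, this is at most $2^{-b/2}$ when $C_0$ is large, a contradiction. ∎

## III. Lower bound examples

We return to general schemes (2) and to $\log_2N\le b\le N$. The errors $\mathbf e_i(t)$ are now uniform on $[-\eta,\eta]$ and independent of each other and of $\boldsymbol\xi$. We refer to the $\xi_i$ and $\mathbf e_i(t)$ as *sources*.

A scheme is *admissible* on $\mathcal G$ if $\max_t\|\mathbf u(t)\|_\infty\le2^b$ with probability at least $\frac12$. In other words, it has $b$ bits on either side of the binary point and avoids overflow at least half of the time. The solution formula in Lemma 2, with $c^2\mathbf L$ and $c^2\mathbf e$ in place of $\mathbf L$ and $\mathbf e$, shows that (3) is admissible whenever $4NT^2\le2^b$.

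The *record* of node $i$ is $(\xi_i,\mathbf x_i(0),\dots,\mathbf x_i(T-1))$. It determines all snapshots $\mathbf u_i(t)$. A *local rule* is a measurable function, the same at every node, that returns a label $\pm1$. It may use the node's record, the multiset of its neighbors' records, and private and shared random numbers. Both the rule and the scheme may depend on $\mathcal G$.

The *error* of a labeling is the fraction of nodes that have $\mathbf v_i\ne0$ and a label different from $\operatorname{sign}\mathbf v_i$, minimized over the two choices $\pm\mathbf v$.

### A. Chains of blocks

A *block* consists of a path, called its backbone, with disjoint complete graphs attached at some interior nodes. Each complete graph shares exactly one node with the backbone. We require the block to be symmetric under reversal.

A *chain* is formed from $J$ copies of a block by identifying consecutive end nodes, where $J\ge100$ is even. Its middle junction is called the center.

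**Lemma 4.** *Every chain has $\lambda_3\ge2\lambda_2$. The vector $\mathbf v$ is odd under reversal and has one sign on each side of the center. All nodes except the center satisfy $|\mathbf v_i|\ge\|\mathbf v\|_\infty/n$.*

*Proof.* Let the block have backbone length $R$ and total degree $V$. For a real function $f$, let $f_a$ be its value at the right end of block $a$, and let $\mathcal E_a$ be its energy in that block. Throughout the block, $|f-f_a|^2\le R\mathcal E_a$. By the triangle inequality,
$$\Big|\,\|f\|_D-\Big(V\sum_{a=1}^Jf_a^2\Big)^{1/2}\Big|\le\big(RV\mathcal E(f)\big)^{1/2}.$$

Take $f$ linear along the backbone and constant on the complete graphs, with $f_a=a-J/2$. Then $\mathcal E(f)=J/R$ and $\sum f_a^2\ge J^3/12$. Hence the least eigenvalue $\lambda$ with an odd eigenvector satisfies
$$(RV\lambda)^{-1/2}\ge J/\sqrt{12}-1.$$

Next, let $(f_1,\dots,f_J)$ be orthogonal to the first two eigenvectors of the combinatorial Laplacian of the $J$-node path. Then
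$$4\sin^2(\pi/J)\sum f_a^2\le\sum(f_{a+1}-f_a)^2\le R\mathcal E(f).$$
This condition has codimension two, so
$$(RV\lambda_3)^{-1/2}\le\frac1{2\sin(\pi/J)}+1.$$
For $J\ge100$ the two estimates give $\lambda_3\ge2\lambda$. Thus $\lambda=\lambda_2$, and this eigenvalue is simple.

On the right half, $\mathbf v$ is the lowest eigenvector with value zero at the center. By Perron–Frobenius we may take it to be positive there. Sum the equations $(\mathbf D-\mathbf W)\mathbf v=\lambda_2\mathbf D\mathbf v$ over all nodes beyond a backbone edge. This shows that the increments of $\mathbf v$ along the backbone are positive and at most the first increment $g$.

By simplicity, the off-backbone nodes of each complete graph have a common value. Summing over these nodes shows that their value exceeds the value at the attachment node by an amount in $(0,g]$. All entries on the right half therefore lie in $[g,ng]$. ∎

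Solving (2) gives
$$\mathbf u(t)=p_t(\mathbf L)\boldsymbol\xi+\sum_{s<t}Q_{ts}(\mathbf L)\mathbf e(s),$$
where $p(\lambda)=(\mathbf I-\lambda\Gamma)^{-1}\alpha$ and $Q(\lambda)=(\mathbf I-\lambda\Gamma)^{-1}\Gamma$. Since $\Gamma$ is strictly lower triangular, all entries are polynomials of degree less than $T$.

Put $\rho=2^{-8b}$, and let $\mathcal D$ be the union of the closed complex discs of radius $\rho$ about the eigenvalues of $\mathbf L$.

**Lemma 5.** *For an admissible scheme with $T\le N^2$, all $p_t$ and $Q_{ts}$ are bounded in absolute value by $2^{4b+2}$ on $\mathcal D$.*

*Proof.* Fix $j$ and a node $i$ with $|\mathbf v_i^{(j)}|\ge1/N$. Given all sources except $\mathbf e_i(s)$, the variable $\langle\mathbf u(t),\mathbf v^{(j)}\rangle$ is uniform on an interval of length at least $2\eta|Q_{ts}(\lambda_j)|/N$. Unconditionally, it lies in $[-N2^b,N2^b]$ with probability at least $\frac12$. Hence
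$$|Q_{ts}(\lambda_j)|\le2N^24^b\le2^{4b+1}.$$
Using $\xi_i$ gives the same bound for $p_t(\lambda_j)$.

For $|\zeta|\le\rho$, the matrix $\zeta Q(\lambda_j)$ has absolute row sums at most $T2^{1-4b}\le\frac12$. Now
$$\mathbf I-(\lambda_j+\zeta)\Gamma=(\mathbf I-\lambda_j\Gamma)(\mathbf I-\zeta Q(\lambda_j)).$$
Thus $p(\lambda_j+\zeta)$ and $Q(\lambda_j+\zeta)$ arise from their values at $\lambda_j$ by left multiplication with $(\mathbf I-\zeta Q(\lambda_j))^{-1}$. That matrix has absolute row sums at most 2. ∎

Call a chain *$T$-opaque* if every real polynomial $p$ of degree at most $T$ with $|p|\le1$ on $\mathcal D$ satisfies
$$|p(\mathbf L)_{il}|\le2^{-12b}$$
whenever $i$ and $l$ belong to blocks whose indices differ by at least 2. The next lemma shows that so weak a coupling is hidden by the rounding errors.

**Lemma 6.** *On a $T$-opaque chain with at most $N$ nodes, where $T\le N^2$, every admissible scheme of length $T$ and every local rule have expected error at least*
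$$\frac12-\frac1{2J}-\frac12\sqrt{\frac{10}J+\frac{240}N}.$$

*Proof.* Fix the shared random numbers, and let $y_i$ be the label of node $i$. We first bound the covariance of $y_i$ and $y_l$ when $i$ is in block $a$ and $l$ is in block $a+5$ or later.

Let $\chi$ denote multiplication by the indicator of the blocks up to $a+1$. Define $\chi'$ likewise for the blocks from $a+4$ onward. These two regions contain the neighborhoods of $i$ and $l$, respectively. Call a source *left* if its node belongs to a block up to $a+2$, and *right* otherwise. By linearity, $\mathbf u=\mathbf u^L+\mathbf u^R$ and $\mathbf x=\mathbf x^L+\mathbf x^R$. Put
$$\tilde{\mathbf u}=(\mathbf I-\chi')\mathbf u^L+(\mathbf I-\chi)\mathbf u^R,$$
and define $\tilde{\mathbf x}$ in the same way. This pair solves (2) with the same $\boldsymbol\xi$ and with errors $\mathbf e+\mathbf d$, where
$$\mathbf d(t)=(\mathbf L\chi'-\chi'\mathbf L)\mathbf u^L(t)+(\mathbf L\chi-\chi\mathbf L)\mathbf u^R(t).$$
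In this modified run, the label of $i$ uses only left sources and the label of $l$ uses only right sources. The two labels are therefore independent.

Apply Lemma 5 and opacity to $p_t$, $Q_{ts}$ and their products with $\lambda$. At most $NT$ sources contribute to $\mathbf u(t)$, and each has absolute value at most 1. Also, $|\lambda|\le3$ on $\mathcal D$, and $\mathbf L$ has absolute row sums 2. We obtain
$$\|\mathbf d(t)\|_\infty\le2(2+3)NT\,2^{4b+2}2^{-12b}=40NT\,2^{-8b}.$$

The sources are uniform on a box. Since $\mathbf d(t)$ depends only on $\boldsymbol\xi$ and earlier errors, the linear map $(\boldsymbol\xi,\mathbf e)\mapsto(\boldsymbol\xi,\mathbf e+\mathbf d)$ is triangular with unit diagonal and preserves volume. The total variation distance between the two laws thus equals the probability that the image leaves the box. This probability is at most
$$NT\cdot40NT\,2^{-8b}/\eta\le40/N.$$
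Passing from one law to the other changes $\mathbb Ey_iy_l$, $\mathbb Ey_i$ and $\mathbb Ey_l$ by at most $80/N$ each. Consequently $|\operatorname{Cov}(y_i,y_l)|\le240/N$.

Let $X=\sum_iy_i\operatorname{sign}\mathbf v_i$. Reversal preserves the law of the labels and negates $\mathbf v$, so $\mathbb EX=0$. For each $i$, at most $10n/J$ nodes $l$ are too close for the covariance bound to apply. Hence
$$\mathbb EX^2\le n^2(10/J+240/N).$$
The error equals $(n-1-|X|)/(2n)$, and $n\ge J$. The claim follows from Cauchy–Schwarz. ∎

### B. A line graph

If the block is a bare path with $R$ edges, the chain is $T$-opaque for every $T<R$, because the relevant entries of $p(\mathbf L)$ vanish. This gives a lower bound of order $N$. To go further, we need blocks that remain opaque long after a signal has had time to cross them.

### C. A synthetic network

We use complete graphs as masses and paths as springs. A long row of masses and springs transmits low frequencies slowly and blocks a band of higher frequencies. We place such rows in series, at geometrically spaced scales. Together they block all but the lowest frequencies. They also supply enough eigenvalues to prevent a scheme from compensating by amplification.

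For even $k'$, let the *section* $\mathcal S(m,\ell,k')$ be a path on $0,1,\dots,k'\ell$ with a complete graph attached at each of the *hubs* $\ell,2\ell,\dots,(k'-1)\ell$. Each complete graph consists of its hub and $m$ new nodes.

Suppose that $(\mathbf L-z)f$ vanishes on the section, except possibly at its two ends, and put $g_i=f(i\ell)$. If $mz\ne1$, then
$$g_{i+1}+g_{i-1}=\Delta(z)g_i\qquad(0<i<k'),\tag{5}$$
where
$$\Delta(z)=2\mathsf T_\ell(1-z)+Y(z)\mathsf U_{\ell-1}(1-z),\qquad Y(z)=-\frac{mz(m+1-mz)}{1-mz}.$$

To verify this, let $\Sigma$ be the sum of $f$ over the $m$ new nodes at hub $i\ell$. Their equations add up to $(1-mz)\Sigma=mg_i$. For $G(y)=f(i\ell+y)+f(i\ell-y)$, the hub equation becomes $G(1)=(2(1-z)+Y)g_i$. The path equations then give
$$G(y)=\big(2\mathsf T_y(1-z)+Y\mathsf U_{y-1}(1-z)\big)g_i\qquad(0\le y\le\ell),$$
and $y=\ell$ yields (5). If $mz=1$, all hub values vanish, and we set $\Delta=\infty$.

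We will also use the estimates
$$|\mathsf T_y(1-z)-1|\le\tfrac13,\qquad|\mathsf U_{y-1}(1-z)-y|\le\tfrac y3\qquad\big(1\le y\le\ell,\ \ \ell^2|z|\le\tfrac14\big).\tag{6}$$
Both polynomials have nonnegative Taylor coefficients at 1, so it is enough to evaluate them at $1+|z|=\cosh\phi$. There $\ell\phi\le1/\sqrt2$, and $\cosh(1/\sqrt2)<4/3$ gives (6).

Two absolute constants enter the construction. First, for $m=\ell\to\infty$ we have $\Delta(\zeta/\ell^3)\to2-\zeta$ locally uniformly in $\zeta\in\mathbb C$. The derivatives converge as well, so we can fix $j_0\ge5$ such that
$$\tfrac12\ell^3\le-\Delta'(\lambda)\le2\ell^3\qquad\big(m=\ell\ge4^{j_0},\ \ 0\le\lambda\le\ell^{-3}\big).\tag{7}$$
Second, put $z_0=4^{-2j_0-1}$. For $\ell=1$ and $m\to\infty$, we have $\Delta(z)/m\to1-z$ uniformly on $z_0\le|z|\le3$. Fix $m_0$ such that, for $\ell=1$ and $m=m_0$,
$$|\Delta(z)|\ge4\qquad\big(z_0\le|z|\le3,\ \ |1-z|\ge\tfrac15\big).\tag{8}$$

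Given $q\ge j_0$ and an even $k\ge80$, form a block by joining the following pieces end to end:

1. the sections $\mathcal S(4^j,4^j,2^{q-j}k)$ for $j=j_0,\dots,q$;
2. the sections $\mathcal S(1,1,k)$ and $\mathcal S(m_0,1,k)$;
3. a bare path with $2^qk$ edges;
4. the mirror image of pieces 1–3.

Summing geometric series shows that the block has at most $C_1k4^q$ nodes and at most $C_1k16^q$ edges, for an absolute constant $C_1\ge1$. Let $\mathcal G(k,q)$ be a chain of $J$ such blocks, and put $\tau=8^q$. In Lemmas 7–9 we assume that it has at most $N$ nodes.

**Lemma 7.** *Let $16/\tau^2\le|z|\le3$, and let $z$ have distance at least $\rho$ from the spectrum. If $i,l$ belong to blocks whose indices differ by at least 2, then*
$$|(\mathbf L-z)^{-1}_{il}|\le4(N/\rho)^2\,2^{-k/2}.$$

*Proof.* We first find a section with $|\Delta(z)|\ge4$. Let $m=\ell=4^j$ and $16/\ell^3\le|z|\le1/(4\ell^2)$. Then $|Y|\ge\frac45\ell^2|z|$, and (6) gives
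$$|\Delta|\ge\tfrac12\ell^3|z|-3\ge4.$$
These annuli meet for consecutive $j\ge5$, so they cover $16/\tau^2\le|z|\le z_0$. For $m=\ell=1$ we have $\Delta=3(1-z)-1/(1-z)$, which handles $|1-z|\le\frac15$. The remaining values of $z$ are covered by (8). In every case, the chosen section has $\ell=1$ or $\ell^2|z|\le\frac14$.

Take a copy of this section in a block lying between those of $i$ and $l$. Let $f$ be column $l$ of $(\mathbf L-z)^{-1}$. By (1), $\|f\|_\infty\le N/\rho$. By (5), $|g_y|\le\frac12\max\{|g_{y-1}|,|g_{y+1}|\}$ at every hub. Iterating gives
$$|g_y|\le2^{-\min\{y,\,k'-y\}}N/\rho.$$
Let $y=k'/2\ge k/2$, and consider the edge from $y\ell$ to $y\ell+1$. The path equations give
$$g_{y+1}=\mathsf U_{\ell-1}(1-z)f(y\ell+1)-\mathsf U_{\ell-2}(1-z)g_y,$$
with $\mathsf U_{-1}=0$. By (6), or directly if $\ell=1$, we get $|f(y\ell+1)|\le|g_{y+1}|+2|g_y|$. Hence $|f|\le4\cdot2^{-k/2}N/\rho$ at both ends of this edge.

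Deleting the edge separates $i$ from $l$. Let $\chi$ be the indicator of the side containing $i$. Then $(\mathbf L-z)(\chi f)$ is supported on the two ends of the edge, and its entries are at most $4\cdot2^{-k/2}N/\rho$ in absolute value. A second application of (1) bounds $f_i$ as claimed. ∎

Call a real number $\theta$ a *resonance* if $1-\cos\theta$ is an eigenvalue of $\mathbf L$.

**Lemma 8.** *Every real $\theta$ is within $C_2(1+\tau|\theta|)^{2/3}/(k\tau)$ of a resonance, where $C_2$ is an absolute constant.*

*Proof.* Delete the two end nodes of a section, or of the bare path. Its interior gives a direct summand of the resulting principal submatrix of $\mathbf L$. By Cauchy interlacing, an interval containing three eigenvalues of this summand contains an eigenvalue of $\mathbf L$.

Take $m=\ell=4^j$ and $k'=2^{q-j}k$. Suppose that $0<\lambda\le\ell^{-3}$ and $\Delta(\lambda)=2\cos(\pi r/k')$ for an integer $0<r<k'$. The values $g_i=\sin(\pi ri/k')$ solve (5) and vanish at both ends. Since $\mathsf U_{\ell-1}(1-\lambda)\ne0$ and $m\lambda\ne1$, the derivation of (5) can be reversed. Thus $\lambda$ is an eigenvalue of the summand.

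For $0<\theta\le8^{-j}$, put $\lambda=1-\cos\theta$ and $\phi(\theta)=\arccos(\Delta(\lambda)/2)$. By (7),
$$\sin^2\phi\le2-\Delta\le2\ell^3\lambda\le1.$$
Using $\sin\theta\ge\sqrt\lambda$, we obtain
$$\phi'=\frac{-\Delta'(\lambda)\sin\theta}{2\sin\phi}\ge\frac{8^j}6.$$
On a subinterval of $[0,8^{-j}]$ of length $80/(k'8^j)$, the function $\phi$ therefore passes through at least three multiples of $\pi/k'$ in $(0,\pi)$. It follows that every $\theta\in[0,8^{-j}]$ is within
$$\frac{80}{k'8^j}=\frac{80\cdot4^{q-j}}{k\tau}$$
of a resonance.

For $0\le\theta\le8^{-j_0}$, choose the largest $j\le q$ with $\theta\le8^{-j}$. Then $4^{q-j}\le4(1+\tau\theta)^{2/3}$, as required.

For $8^{-j_0}\le\theta\le\pi$, use the bare path. Its summand has eigenvalues $1-\cos(\pi r/(2^qk))$ for $0<r<2^qk$. This gives a resonance within
$$\frac{4\pi}{2^qk}\le\frac{4\pi\,4^{j_0}(\tau\theta)^{2/3}}{k\tau}.$$
Evenness and periodicity cover all other $\theta$. ∎

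We now show that a polynomial bounded on $\mathcal D$ cannot be very large near zero. The idea of placing eigenvalues at every scale, so that tiny neighborhoods act like a whole interval, appears in [10]. The growth estimate is in the spirit of Benedicks [16].

**Lemma 9.** *There is an absolute constant $C_3\ge128$ such that $\mathcal G(k,q)$ is $T$-opaque whenever $k\ge C_3b$ and $T\le k\tau/100$.*

*Proof.* Let $p$ be real, of degree at most $T$, with $|p|\le1$ on $\mathcal D$. Put
$$w(\theta)=\log^+|p(1-\cos\theta)|.$$
This function is continuous, subharmonic and symmetric about the real axis. It is at most $T|\operatorname{Im}\theta|$ plus a constant, and it vanishes within distance $\rho/2$ of every resonance.

For $\operatorname{Im}\theta\ge0$, define
$$H(\theta)=\operatorname{Re}\,(1-\mathrm i\tau\theta)^{2/3}.$$
This function is harmonic and $\tau$-Lipschitz. It lies between $\frac12|1-\mathrm i\tau\theta|^{2/3}$ and $|1-\mathrm i\tau\theta|^{2/3}$. Let $\gamma$ be the maximum of $w/H$ on the real axis, attained at $\theta_0$. The Phragmén–Lindelöf principle gives
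$$w(\theta)\le T\operatorname{Im}\theta+\gamma H(\theta)\qquad(\operatorname{Im}\theta\ge0).\tag{9}$$

We claim that $\gamma\le T/\tau$. Assume $\gamma>0$. Let $\theta_1$ be a resonance nearest to $\theta_0$, and put $g=|\theta_0-\theta_1|$. Then $\rho/2<g\le\pi$, and Lemma 8 gives $g\le3C_2H(\theta_0)/(k\tau)$.

Apply the three-circles inequality about $\theta_1$, with radii $\rho/2$, $g$ and $2g$. The function $w$ vanishes on the inner circle, and (9) bounds it on the outer circle. Since $\log_2(4g/\rho)\le12b$,
$$\gamma H(\theta_0)=w(\theta_0)\le\Big(1-\frac1{12b}\Big)\big(2Tg+\gamma H(\theta_0)+3\gamma\tau g\big).$$
Rearranging and inserting the bound on $g$ gives
$$\gamma\le\frac{36C_2b}{k}\Big(\frac{2T}\tau+3\gamma\Big).$$
For $C_3\ge216C_2$, this proves the claim.

Every $z$ with $|z|\le16/\tau^2$ equals $1-\cos\theta$ for some $\theta$ with $|\theta|\le9/\tau$ and $\operatorname{Im}\theta\ge0$. Hence (9) gives
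$$|p(z)|\le e^{14T/\tau}\le2^{k/4}\qquad(|z|\le16/\tau^2).$$

Let $\mathcal C$ be the positively oriented boundary of the union of this disc with $\mathcal D$. Its length is at most $2\pi(N\rho+16/\tau^2)\le2\pi$. Lemma 7 applies at every point of $\mathcal C$, and $|p|\le2^{k/4}$ there. Cauchy's formula
$$p(\mathbf L)=\frac1{2\pi\mathrm i}\int_{\mathcal C}p(z)(z-\mathbf L)^{-1}\,dz$$
now yields, for the relevant pairs $i,l$,
$$|p(\mathbf L)_{il}|\le4(N/\rho)^22^{-k/4}\le2^{2+18b-k/4}\le2^{-12b}.\qquad∎$$

**Proposition 2.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_\varepsilon$ with the following property. Let $N\ge N_\varepsilon$, $N\le M\le N^2$ and $\log_2N\le b\le N$. Then there is a connected, simple, unweighted graph with at most $N$ nodes and $M$ edges such that:*

1. *$\lambda_3\ge2\lambda_2$, and all nodes but one satisfy $|\mathbf v_i|\ge\|\mathbf v\|_\infty/N$;*
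2. *under independent uniform rounding errors, every admissible scheme of length at most $c_\varepsilon T_*$, followed by any local rule, has expected error at least $\frac12-\varepsilon$.*

*Proof.* Choose $J$ and $N_\varepsilon\ge4J$ so that the bound in Lemma 6 is at least $\frac12-\varepsilon$. By Lemmas 4 and 6, it is enough to find a chain of the permitted size that is opaque for a constant fraction of $T_*$ steps.

Put $\mu=\max\{b,N^2/M\}$, so that $\mu\le N$ and $T_*=N^{3/2}/\sqrt\mu$. Let $k$ be the least even integer with $k\ge C_3\mu$.

Suppose first that $C_1Jk4^{j_0}\le N$, and take the largest $q$ with $C_1Jk4^q\le N$. The graph $\mathcal G(k,q)$ has at most $N$ nodes and at most $C_1Jk16^q\le N^2/\mu\le M$ edges. By Lemma 9, it is $T$-opaque for all $T$ up to
$$\frac{k8^q}{100}\ge\frac{N^{3/2}}{100(4C_1J)^{3/2}\sqrt k}.$$
This is at least a constant multiple of $T_*$, with the constant depending only on $\varepsilon$.

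Otherwise $\mu$ is at least a constant multiple of $N$, so $T_*=O_\varepsilon(N)$. In this case use the line graph with $R=\lfloor(N-1)/J\rfloor$. It has fewer than $N\le N^2/\mu\le M$ edges. ∎

## IV. Comparison with DMD and FFT based wave equation clustering

For $b\ge C_0\log_2N$, Proposition 1 applies to every node except the center in the graphs of Proposition 2. On these graphs, $O(T_*)$ steps recover the two clusters with high probability, while $c_\varepsilon T_*$ steps leave an expected error of at least $\frac12-\varepsilon$. Table I lists the resulting orders when the number of edges is unrestricted.

**Table I.** Worst-case number of steps under the assumptions of Propositions 1 and 2, with $M=N^2$.

| Precision $b$ | Steps |
|---|---|
| $\lceil C_0\log_2N\rceil$ | $\Theta(N^{3/2}/\sqrt{\log N})$ |
| $\lceil N^\beta\rceil$, $0<\beta<1$ | $\Theta(N^{(3-\beta)/2})$ |
| $N$ | $\Theta(N)$ |

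DMD with any choice of matrix dimensions, truncation and mode selection is a local rule. In our model, retaining the $4N$ guarantee of [4] therefore requires $T_*=O(N)$. Whenever $M/N\to\infty$, this forces $b=\Omega(N)$. Conversely, Proposition 1 shows that $b=N$ suffices for $O(N)$ snapshots.

The FFT analysis of [3] measures time in periods $2\pi/\omega_2$, where $2-2\cos\omega_2=\lambda_2$ for $c=1$. The graphs of Proposition 2 have at most $N^2/\mu$ edges, so Lemma 1 gives
$$2\pi/\omega_2\le2\pi/\sqrt{\lambda_2}\le18\,T_*.$$
On these graphs, every admissible scheme and local rule must therefore wait for a fixed fraction of a period.

On other graphs, a vanishing fraction of a period is enough. Join two complete graphs by a path, each of the three parts having about $N/3$ nodes. A test function that is linear on the path gives $\lambda_2=O(N^{-3})$. Imposing zero values at the two attachment nodes gives $\lambda_3=\Omega(N^{-2})$. The period is thus of order $N^{3/2}$, and Algorithm 2 finishes within an $O(1/\sqrt b)$ fraction of it.

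**Remark 1.** These are asymptotic worst-case statements with unoptimized constants. They are consistent with the gains over the FFT observed on the test graphs of [4].

**Remark 2.** Proposition 2 uses the statistical model of rounding and makes no claim about a particular deterministic rounding mode. It also does not cover coefficients computed from the data, or general digital message-passing algorithms such as those of [17].

## V. Conclusions

We have determined, up to constants, the worst-case number of wave equation steps needed to bisect an unweighted graph with $\lambda_3\ge2\lambda_2$ at a given precision $C_0\log_2N\le b\le N$. A local convex rule attains $\min\{\sqrt{NM},N^{3/2}/\sqrt b\}$ at all nodes with non-negligible eigenvector entries. Under independent uniform rounding errors, no admissible linear scheme followed by a local rule does better. In particular, additional precision improves the worst-case order only once $b$ exceeds $N^2/M$, and the gain is then proportional to $\sqrt b$.

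Two questions remain open here: the sharp dependence on the gap as $\lambda_3/\lambda_2\to1$, and whether the lower bound persists under round-to-nearest arithmetic.

## References

[1] U. von Luxburg, "A tutorial on spectral clustering," *Statistics and Computing*, vol. 17, 2007.

[2] D. Kempe and F. McSherry, "A decentralized algorithm for spectral analysis," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[3] T. Sahai, A. Speranzon, and A. Banaszuk, "Hearing the clusters of a graph: A distributed algorithm," *Automatica*, vol. 48, 2012.

[4] H. Zhu, S. Klus, and T. Sahai, "A dynamic mode decomposition approach for decentralized spectral clustering of graphs," arXiv:2203.00004, 2022.

[5] S. Klus and H. Zhu, "Data-driven network analysis using local delay embeddings," arXiv:2401.16848, 2024.

[6] X. Xu and T. Sahai, "Accelerating spectral clustering on quantum and analog platforms," arXiv:2408.08486, 2024.

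[7] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[8] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. STOC*, 2015.

[9] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra Appl.*, vol. 113, 1989.

[10] C. Musco, C. Musco, and A. Sidford, "Stability of the Lanczos method for matrix function approximation," in *Proc. SODA*, 2018.

[11] Y. Maus and T. de Vos, "Distributed sparsest cut via eigenvalue estimation," arXiv:2508.19898, 2025.

[12] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *Int. Math. Res. Not.*, 2018; arXiv:1211.0589.

[13] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numer. Math.*, vol. 48, 1986.

[14] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, 1980.

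[15] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," in *Proc. COLT*, 2015.

[16] M. Benedicks, "Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$," *Ark. Mat.*, vol. 18, 1980.

[17] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," arXiv:2012.15675.
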